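# How Many Movemes Can Be Told Apart? Sharp Bounds on Alphabets of Dynamics Based Primitives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Del Vecchio, Murray and Perona describe motion by an alphabet of affine dynamical systems, called movemes, and show that the active moveme can be recognized when noise and model uncertainty are small enough. We determine how large such an alphabet can be if recognition must succeed in every direction of motion. For letters in a bounded open set of $n\times n$ matrices, we find the maximum size, up to factors depending only on that set, as a function of the noise level $\varepsilon$, a small uncertainty radius $\delta$, the duration $T\le1$ and a small excitation margin $\kappa$. When $\kappa>0$ we assume distinct eigenvalues on the closure of the set. For stable matrices in the unit ball, $T=1$ and $\kappa=0$, the answer is of order $(\varepsilon+\delta)^{-n}$ for odd $n$ and $(\varepsilon+\delta)^{-2n}$ for even $n$, although the model has $n^2$ parameters. The impossibility result holds for every classifier. It is matched, for all these parameter values at once, by alphabets built from a division algebra. For unit duration and no uncertainty we also find the exponents of the second order models used for drawing.

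**Keywords:** classification, identification, switched systems, motion primitives, fundamental limits

## 1 Introduction

A system that recognizes human actions needs a vocabulary of elementary motions. In (Del Vecchio *et al.*, 2003) each entry of this vocabulary, a *moveme*, is a family of systems

$$\dot x=Ax+b+d(t),\qquad x\in\mathbb R^n, \tag{1}$$

where $A$ lies in a ball around a known center, $b$ encodes an unknown goal and $d$ is a bounded disturbance. The balls must be disjoint, and the unperturbed trajectory must not lie in a hyperplane. Lemma 2.2 and Theorem 4.1 of that paper give correct classification and approximate segmentation below certain thresholds on noise and uncertainty. The thresholds depend on the trajectory, and their relation to the number of movemes is left open.

Much is known about a *given* family of models. Algebraic tests for distinguishability appear in (Vidal *et al.*, 2003; Lou, 2011), and bounded disturbances are treated in (Battistelli, 2013; Gómez-Gutiérrez *et al.*, 2017). (Chatzikiriakos and Iannelli, 2024) bound the sample complexity of choosing from a finite family under random inputs. (Martins and Dahleh, 2002) view mode estimation for randomly excited FIR systems as a communication problem. The role of invariant subspaces in identification from one trajectory is described in (Stanhope *et al.*, 2014; Qiu *et al.*, 2021; Ulusarslan *et al.*, 2026). The first two also consider noiseless identifiability from every initial state, and the second treats odd and even dimensions separately. To our knowledge, none of these works determines the largest family that stays distinguishable under noise from every initial velocity.

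How many movemes can an alphabet hold? Can the thresholds be made uniform over trajectories, and at what price? We answer these questions with matching bounds. Disjointness allows $m$ balls of radius about $m^{-1/n^2}$. We show that in odd dimension, with any positive noise level and no excitation margin, uniform recognition forces the radius down to $O(m^{-1/n})$.

The main step is to construct a short list of trajectories such that every moveme can produce one of them. For the matching example we borrow lattices with non-vanishing determinant from space-time coding (Sethuraman *et al.*, 2003; Elia *et al.*, 2006; Luzzi and Vehkalahti, 2018). The idea that a determinant bound makes one code good for all channels also comes from that field (Tavildar and Viswanath, 2006). Here the trajectory plays the part of the channel, and it depends on the letter being sent.

Section 2 gives the definitions and Section 3 poses the problem. Section 4 proves the main theorem and extends it to measurement noise and white noise. Section 5 treats the drawing models. The lemmas are proved in the Appendix.

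## 2 Movemes and Their Strokes

Throughout, $n\ge2$, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the Frobenius norm. Since $b$ is free, we may translate a solution of (1) so that $x(0)=0$. The constant term then becomes the nominal initial velocity $v$. Put

$$x_{A,v}(t)=\int_0^te^{A\tau}v\,d\tau,\qquad K(A,v)=(v\,|\,Av\,|\cdots|\,A^{n-1}v).$$

The curve $x_{A,v}$ lies in no hyperplane exactly when $K(A,v)$ is nonsingular. This is Assumption 2.1 of (Del Vecchio *et al.*, 2003), which we quantify by a margin $\kappa\ge0$.

**Definition 2.1.** An *alphabet* is a finite set $\{A_1,\dots,A_m\}$ of real $n\times n$ matrices, called *letters*. A pair $(A,v)$ is *admissible* for $A_j$ if

$$\|A-A_j\|\le\delta,\qquad |v|\ge1,\qquad \sigma_{\min}K(A,v)\ge\kappa|v|.$$

A *stroke* of $A_j$ is an absolutely continuous $x:[0,T]\to\mathbb R^n$ with $x(0)=0$ and $|\dot x-Ax-v|\le\varepsilon$ almost everywhere, for some admissible pair $(A,v)$.

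The condition $|v|\ge1$ fixes the unit of speed. Some such condition is necessary, because every moveme can stand still.

**Definition 2.2.** The *ambiguity* of an alphabet is the largest number of its letters that have a stroke in common. The alphabet is *decodable* if its ambiguity is at most one.

Thus an alphabet is decodable exactly when some rule classifies all of its strokes correctly.

## 3 Problem Statement

Let $\Omega$ be the set of matrices allowed as letters, for example a set of Hurwitz matrices. Let $N=N(\varepsilon,\delta,T,\kappa)$ be the supremum of the sizes of decodable alphabets in $\Omega$. We wish to determine $N$ and, for larger alphabets, the least possible ambiguity.

Set $s=1$ if every matrix in $\Omega$ has a real eigenvalue, and $s=2$ otherwise. By the real Schur form, every matrix in $\Omega$ has an invariant subspace of dimension $s$. For $k=1,\dots,n$ define

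$$\kappa_k=\begin{cases}1&k\le s\\ \kappa&k>s,\end{cases}\qquad \eta_k=\frac{\varepsilon}{\kappa_kT^k},\qquad \alpha_k=\min\{1,\ \delta+\eta_k\},$$

with $\eta_k=\infty$ if $\kappa_k=0$. The answer will be expressed through

$$\Phi=(\alpha_1\alpha_2\cdots\alpha_n)^{-n}. \tag{2}$$

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $n$ and $\Omega$ and may change from line to line. We write $f\asymp g$ for $cg\le f\le Cg$.

## 4 Main Result

**Assumption 4.1.** $\Omega\subset\mathbb R^{n\times n}$ is nonempty, bounded and open.

**Assumption 4.2.** Every matrix in the closure of $\Omega$ has $n$ distinct eigenvalues.

The second assumption is needed only for $\kappa>0$. Without a condition of this kind, a letter might have no admissible pair.

**Theorem 4.1.** *Let Assumption 4.1 hold, and let Assumption 4.2 hold unless $\kappa=0$. There exist constants $\delta_0,\kappa_0\in(0,1]$, and for each $m$ an alphabet $\mathcal A_m\subset\Omega$ of size $m$, such that the following holds for all*

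$$\varepsilon>0,\qquad 0<T\le1,\qquad 0\le\delta\le\delta_0,\qquad 0\le\kappa\le\kappa_0.$$

*(i) Every alphabet of size $m$ in $\Omega$ has ambiguity at least $cm/\Phi$.*

*(ii) The alphabet $\mathcal A_m$ has ambiguity at most $\max\{1,Cm/\Phi\}$.*

*Consequently $N\asymp\Phi$.*

For fixed $T$ and fixed $\kappa>0$, the size $N$ grows like $(\varepsilon+\delta)^{-n^2}$, as counting disjoint balls would suggest. Without a margin the exponent drops.

**Corollary 4.1.** *Let $\Omega$ be the set of Hurwitz matrices with $\|A\|<1$. Let $\kappa=0$, $\delta\le\delta_0$ and $0<\varepsilon\le T\le1$. Then*

$$N\asymp\begin{cases}(\delta+\varepsilon/T)^{-n}&n\text{ odd},\\[2pt] (\delta+\varepsilon/T)^{-n}\,\min\{1,\delta+\varepsilon/T^2\}^{-n}&n\text{ even}.\end{cases}$$

*Proof.* Here $s=1$ for odd $n$ and $s=2$ for even $n$. □

At $T=1$ the exponents for $n=2,3,4,5$ are $4,3,8,5$. Adding a state variable can therefore reduce the number of movemes.

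**Corollary 4.2.** *Let Assumptions 4.1 and 4.2 hold, with $T=1$, $0<\varepsilon\le1$ and $\delta\le\delta_0$. Suppose that, for some alphabet of size $m$ in $\Omega$, a rule correctly classifies all strokes generated with nonsingular $K(A,v)$. Then*

$$\varepsilon+\delta\le Cm^{-1/(sn)}.$$

*Conversely, $\mathcal A_m$ is decodable with $\kappa=0$ whenever $\varepsilon+\delta\le cm^{-1/(sn)}$.*

*Proof.* The alphabet is decodable for $\kappa=\min\{\varepsilon,\kappa_0\}$. For this value, and also for $\kappa=0$, we have $\Phi\asymp(\varepsilon+\delta)^{-sn}$. Apply (i) and (ii). □

This identifies the best uniform thresholds that any classifier can achieve in the setting of Lemma 2.2 of (Del Vecchio *et al.*, 2003).

### 4.1 Intermediate results and proof of the theorem

Let $\Omega'$ be the closed $\delta_0$-neighborhood of $\Omega$. Under Assumption 4.2 we take $\delta_0$ so small that all matrices in $\Omega'$ have distinct eigenvalues. By compactness, the gaps between them are at least $c$.

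The first lemma counts the possible actions of a matrix on a small invariant subspace.

**Lemma 4.1.** *For $0<\mu\le1$, the set $\Omega$ can be partitioned into at most $C\mu^{-sn}$ classes with the following property. Each class has a member $A_*$ and an $A_*$-invariant subspace $V$ of dimension $s$, with orthogonal projector $P$, such that $\|(A-A_*)P\|\le\mu/2$ for all members $A$.*

The next one finds a well excited velocity near any prescribed direction.

**Lemma 4.2.** *Under Assumption 4.2 there is $C_0\ge1$ such that, for $A\in\Omega'$, $|u|=1$ and $0<\kappa\le1/C_0$, some unit vector $v$ satisfies $|v-u|\le C_0\kappa$ and $\sigma_{\min}K(A,v)\ge3\kappa$.*

Call an orthonormal basis $q_1,\dots,q_n$ *adapted* to $H$ if, for $k<n$,

$$Hq_k\in\operatorname{span}(q_1,\dots,q_{k+1}),\qquad \beta_k:=\langle Hq_k,q_{k+1}\rangle\ge0.$$

Every unit vector $q_1$ extends to such a basis by successive orthogonalization (Arnoldi, 1951). Put $g_1=1$ and $g_k=\beta_1\cdots\beta_{k-1}$. In the next two lemmas, $C$ depends only on $n$ and a bound on the norms of the matrices.

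**Lemma 4.3.** *In a basis adapted to $H$:*

*(a) $|\langle x_{H,q_1}(t),q_k\rangle|\le Cg_kt^k$ for $0\le t\le1$;*

*(b) $g_kq_k=f_k(H)q_1$ for a monic polynomial $f_k$ of degree $k-1$ with coefficients bounded by $C$.*

**Lemma 4.4.** *If $0<T\le1$ and $|x_{A,v}-x_{B,w}|\le\varepsilon T$ on $[0,T]$, then*

$$|(A-B)A^{k-1}v|\le C\varepsilon T^{-k},\qquad k=1,\dots,n.$$

The last lemma is known; see Lemma 1 of (Luzzi and Vehkalahti, 2018). We include the standard construction in the Appendix.

**Lemma 4.5.** *There is a lattice $\Lambda\subset\mathbb R^{n\times n}$ of rank $n^2$ with $|\det X|\ge1$ for every nonzero $X\in\Lambda$.*

**Proof of Theorem 4.1 (i).** We prove the following statement.

> (∗) $\Omega$ can be partitioned into at most $C\Phi$ classes. Each class has a matrix $H$ and a unit vector $q_1$ such that every member has an admissible pair $(B,q_1)$ with $|(H-B)x_{H,q_1}(t)|\le\varepsilon$ on $[0,T]$.

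For $x=x_{H,q_1}$ we have $\dot x-Bx-q_1=(H-B)x$. So $x$ is a stroke of every member of the class, and (i) follows by the pigeonhole principle.

Below, $\theta\in(0,1]$ is a small constant that is fixed last. Constants in the counts of classes may depend on $\theta$. The other constants do not.

*The case $\kappa=0$.* Apply Lemma 4.1 with $\mu=\theta\alpha_s$, and choose a unit vector $q_1\in V$ in each class. There are at most $C\alpha_s^{-sn}\le C\Phi$ classes.

Suppose first that $\delta\ge\eta_s$. Take $H=A_*$ and, for a member $A$, take $B=A-(A-A_*)P$. Then $\|B-A\|\le\alpha_s/2\le\delta$. The trajectory $x_{H,q_1}$ stays in $V$, where $B$ and $H$ agree, so (∗) holds.

Suppose now that $\delta<\eta_s$. Then $\delta T^2$ and $\alpha_sT^2$ are both at most $2\varepsilon$. Subdivide each class so that $Aq_1$ varies by at most $\theta\alpha_1$ in each part. This takes at most $C(\alpha_s/\alpha_1)^n$ parts per class, hence at most $C\Phi$ in all.

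Let $H$ be a fixed member of a part and $A$ any member. Write $D=H-A$ and $x=x_{H,q_1}$. Then $|Dq_1|\le\theta\alpha_1$ and $\|DP\|\le\theta\alpha_s$. The vector $x_{A_*,q_1}(t)-tq_1$ lies in $V$ and has norm at most $Ct^2$. The difference $e=x-x_{A_*,q_1}$ solves

$$\dot e=He+(H-A_*)Px_{A_*,q_1},\qquad e(0)=0,$$

so $|e(t)|\le C\theta\alpha_st^2$. Therefore $|Dx-tDq_1|\le C\theta\varepsilon$.

Put $\Delta=\frac{\delta}{\delta+\eta_1}Dq_1q_1^{\mathsf T}$ and $B=A+\Delta$. Then $\|\Delta\|\le\theta\delta$ and $|(D-\Delta)q_1|\le\theta\eta_1$. Since $|x-tq_1|\le Ct^2$,

$$|(H-B)x|\le\theta\eta_1T+C\theta\varepsilon+C\theta\delta T^2\le C\theta\varepsilon.$$

This gives (∗) for small $\theta$.

*The case $\kappa>0$.* The common trajectory must now stay close to an invariant subspace while keeping the margin $\kappa$ for every member. We proceed in five steps, with $\kappa_0\le1/C_0$.

*Step 1: raising the margin.* If $\kappa<\kappa_0\min\{1,\eta_s\}$, replace $\kappa$ by this larger number. This strengthens (∗). It does not change $\Phi$, because for $k>s$ we have $\eta_k\ge T^{s-k}\ge1$ both before and after. With $\mu=\max\{\kappa,\delta\}$ we may thus assume

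$$\alpha_k\le(1+1/\kappa_0)\,\mu,\qquad k\le s. \tag{3}$$

*Step 2: a common subspace.* Apply Lemma 4.1 with this $\mu$. For a member $A$, put $A'=A$ if $\delta\le\kappa$, and $A'=A-(A-A_*)P$ otherwise. In both cases

$$\|A'-A\|\le\delta/2,\qquad \|(A'-A_*)P\|\le\kappa. \tag{4}$$

Choose a unit vector $u\in V$. If $s=2$, choose it with

$$\operatorname{dist}(A_*u,\mathbb Ru)\ge c. \tag{5}$$

This is possible because $A_*|_V$ has bounded norm and eigenvalue gap at least $c$. Such $2\times2$ matrices form a compact set containing no scalar matrix.

*Step 3: a common velocity.* Lemma 4.2 gives each $A'$ a unit vector $v$ within $C_0\kappa$ of $u$, with margin $3\kappa$. Split the class into at most $C$ parts on which $v$ varies by at most $c\kappa$. In each part let $q_1$ be one of these vectors. Since $K$ is linear in $v$, a small enough $c$ gives

$$|q_1-u|\le C_0\kappa,\qquad \sigma_{\min}K(A',q_1)\ge2\kappa \tag{6}$$

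for all members of the part.

*Step 4: a common matrix.* Put $\gamma_k=\theta\min\{\kappa,\alpha_k\}$ for $k\le s$, and $\gamma_k=\theta\alpha_k$ for $k>s$. For $k=1,\dots,n$ in turn, do the following in every current class, where $q_1,\dots,q_k$ are already fixed.

1. Split the class according to the cell containing $A'q_k$, in a cubic grid whose cells have diameter $\gamma_k$.
2. In each nonempty part, let $h_k$ be the value of $A'q_k$ for one member.
3. If $k<n$, choose a unit vector $q_{k+1}$ orthogonal to $q_1,\dots,q_k$ with $h_k\in\operatorname{span}(q_1,\dots,q_{k+1})$ and $\langle h_k,q_{k+1}\rangle\ge0$.

In a final class define $H$ by $Hq_k=h_k$. Then $\|H\|\le C$, the basis is adapted to $H$, and every member satisfies

$$|(H-A')q_k|\le\gamma_k,\qquad k=1,\dots,n. \tag{7}$$

We claim that at each stage $k\le s$,

$$\operatorname{dist}(q_k,V)\le C\kappa,\qquad |A'q_k-A_*q_k|\le C\kappa,\qquad \operatorname{dist}(h_k,V)\le C\kappa. \tag{8}$$

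By (4) and the invariance of $V$, the first inequality implies the other two. For $k=1$ it follows from (6). If $s=2$, then $|h_1-A_*u|\le C\kappa$. By (5) and (6), $\beta_1=\operatorname{dist}(h_1,\mathbb Rq_1)\ge c/2$ once $\kappa_0$ is small enough. Hence $q_2=(h_1-\langle h_1,q_1\rangle q_1)/\beta_1$ is within $C\kappa$ of $V$, which proves (8).

By (8), stage $k\le s$ creates at most $C\max\{1,\kappa/\alpha_k\}^n$ parts per class. Stage $k>s$ creates at most $C\alpha_k^{-n}$. Using $\kappa\le\mu$ and (3), the total number of classes is at most

$$C\prod_{k\le s}\left(\frac{\max\{1,\kappa/\alpha_k\}}{\mu}\right)^n\prod_{k>s}\alpha_k^{-n}\le C\Phi.$$

*Step 5: a common stroke.* Let $W=\operatorname{span}(q_1,\dots,q_s)$, with projector $P_W$. Since $\dim W=\dim V$, (8) gives $\|P_W-P\|\le C\kappa$. If $s<n$, it follows that $\beta_s=\operatorname{dist}(h_s,W)\le C\kappa$. Thus $g_k\le C\kappa_k$ for all $k$. By Lemma 4.3(a), the signal $x=x_{H,q_1}$ satisfies

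$$|\langle x(t),q_k\rangle|\le C\kappa_kT^k. \tag{9}$$

For a member $A$, divide the error (7) between uncertainty and disturbance by setting

$$\Delta q_k=\frac{\delta}{\delta+\eta_k}(H-A')q_k,\qquad B=A'+\Delta.$$

Since $\gamma_k\le\theta(\delta+\eta_k)$, we have $|\Delta q_k|\le\theta\delta$ and $|(H-B)q_k|\le\theta\eta_k$. For small $\theta$, (4) and (9) give

$$\|B-A\|\le\frac\delta2+\sqrt n\,\theta\delta\le\delta,\qquad |(H-B)x|\le C\theta\sum_k\eta_k\kappa_kT^k=Cn\theta\varepsilon\le\varepsilon.$$

It remains to check the margin of $(B,q_1)$. We have $A_*^iu\in V$ and

$$A'^{\,i+1}q_1-A_*^{i+1}u=A'(A'^{\,i}q_1-A_*^iu)+(A'-A_*)A_*^iu.$$

By induction, (4) and (6) give $|A'^{\,i}q_1-A_*^iu|\le C\kappa$ for $i<n$. Hence $\operatorname{dist}(A'^{\,i}q_1,W)\le C\kappa$. The choice of $\gamma_k$ gives $\|\Delta P_W\|\le C\theta\kappa$ and $\|\Delta\|\le C\theta$, so $|\Delta A'^{\,i}q_1|\le C\theta\kappa$. From

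$$B^kq_1-A'^{\,k}q_1=\sum_{i<k}B^{k-1-i}\Delta A'^{\,i}q_1$$

we obtain $\|K(B,q_1)-K(A',q_1)\|\le C\theta\kappa\le\kappa$ for small $\theta$. By (6), the pair $(B,q_1)$ is admissible. This proves (∗). □

**Proof of Theorem 4.1 (ii).** Fix a closed ball in $\Omega$ with center $A_0$. If $s=2$, choose the ball and $\delta_0$ so that no matrix within distance $\delta_0$ of the ball has a real eigenvalue. By compactness, all such matrices then satisfy

$$\operatorname{dist}(Au,\mathbb Ru)\ge c\qquad\text{for }|u|=1. \tag{10}$$

The lattice of Lemma 4.5 has $m$ distinct points $X_j$ of norm at most $Cm^{1/n^2}$. Let $\mathcal A_m$ consist of the matrices $A_j=A_0+cm^{-1/n^2}X_j$, with $c$ so small that they lie in the ball. Then

$$|\det(A_j-A_l)|\ge cm^{-1/n},\qquad j\ne l. \tag{11}$$

Let $x$ be a stroke of some letter, with admissible pair $(A,v)$. Extend $q_1=v/|v|$ to a basis adapted to $A$. By Lemma 4.3(b), $g_k=|K(A,q_1)z|$ for a vector $z$ with one entry equal to $1$, so $g_k\ge\kappa$. Also $g_1=1$, and $g_2\ge c$ by (10) if $s=2$. Thus $g_k\ge c\kappa_k$ for all $k$.

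Suppose that $x$ is a stroke of $A_l$, with pair $(B,w)$. By Gronwall's inequality, both $x_{A,v}$ and $x_{B,w}$ are within $C\varepsilon T$ of $x$. Lemmas 4.4 and 4.3(b), together with $|v|\ge1$ and $T\le1$, give

$$g_k|(A-B)q_k|\le C\varepsilon T^{-k}.$$

Since $\|B-A_l\|\le\delta$ and all the matrices are bounded,

$$|(A_l-A)q_k|\le C\alpha_k,\qquad k=1,\dots,n.$$

So all letters sharing the stroke $x$ lie in one box, which for each $k$ has $n$ sides of length $C\alpha_k$. Cut every side into $M$ equal pieces. By Hadamard's inequality, the difference of two letters in the same small box has determinant of absolute value at most

$$CM^{-n}\alpha_1\cdots\alpha_n=CM^{-n}\Phi^{-1/n}.$$

This contradicts (11) if $M=\lfloor C_1(m/\Phi)^{1/n^2}\rfloor+1$ with $C_1$ large. The ambiguity is therefore at most $M^{n^2}\le\max\{1,Cm/\Phi\}$.

Finally, (i) gives $N\le C\Phi$, and (ii) gives $N\ge\max\{1,\lfloor\Phi/C\rfloor\}$. □

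**Remark 4.1.** The proof of (ii) used neither the speed nor the margin of the rival pair $(B,w)$. When $Cm\le\Phi$, a correct classifier thus only has to test, for each $l$, whether some $(B,w)$ satisfies $\|B-A_l\|\le\delta$ and $|\dot x-Bx-w|\le\varepsilon$. This is a convex feasibility problem.

**Remark 4.2.** The same bound governs sequences of movemes. Suppose each segment begins with a stroke, and the drift $Ax+b$ jumps by more than $4\varepsilon$ at each switch. This is a quantitative counterpart of the interconnection condition of (Del Vecchio *et al.*, 2003). The local essential oscillation of $\dot x$ then exceeds $2\varepsilon$ at the switching times and nowhere else. These times are therefore determined exactly, and a decodable alphabet determines every label. Conversely, a shared stroke followed by a common continuation has an undetermined first label.

**Remark 4.3.** Random alphabets can be much worse than $\mathcal A_m$. Let $\delta=\kappa=0$ and $C_2T^2\le\varepsilon\le T$, with $C_2$ large. Put $\eta=\varepsilon/(2T)$, so that $N\asymp\eta^{-n}$. Draw $m$ letters independently and uniformly from a fixed ball in $\Omega$.

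The event $\sigma_{\min}(A_j-A_l)\le\eta$ occurs if the last column of the difference is within $\eta$ of the span of the others. It forces some column to be within $\sqrt n\,\eta$ of the span of the others. Its probability is thus at least $c\eta$, and at most $C\eta$ even given $A_j$. The number of such pairs has mean at least $cm^2\eta$ and variance at most $C(m^2\eta+m^3\eta^2)$. By Chebyshev's inequality, such a pair exists with probability tending to one as $m^2\eta\to\infty$.

The corresponding unit singular vector $v$ gives $|(A_j-A_l)x_{A_j,v}|\le\eta T+CT^2\le\varepsilon$, so the pair shares a stroke. Random alphabets therefore fail beyond order $\eta^{-1/2}$ letters, in every dimension.

### 4.2 Other noise models

The order of $N$ does not depend on the disturbance being adversarial.

**Proposition 4.1.** *Under the hypotheses of Theorem 4.1, the largest alphabet that can be classified for all admissible pairs has size $\asymp\Phi$ in each of the following settings.*

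*(a) One observes $x_{A,v}+e$ with $|e(t)|\le\nu$, no errors are allowed, and $\varepsilon=\nu/T$.*

*(b) One observes $dX=(AX+v)\,dt+\sigma\,d\omega$ with $X(0)=0$ and $\omega$ a standard Brownian motion, the error probability must be at most a fixed $\rho\in(0,1/2)$, and $\varepsilon=\sigma/\sqrt T$. The constants may depend on $\rho$.*

*Proof.* Multiplying $\varepsilon$ by a constant changes $\Phi$ by at most a constant factor.

In (a) the data are within $\varepsilon T$ of $x_{A,v}$. In (b) they are within $C_\rho\varepsilon T$ with probability at least $1-\rho$, by Gronwall's inequality and Brownian scaling. The proof of (ii) used only this kind of closeness. For $m\le c\Phi$, the true letter is then the only letter of $\mathcal A_m$ with an admissible noise-free trajectory that close to the data.

Conversely, apply (∗) with $\vartheta\varepsilon$ in place of $\varepsilon$, where $\vartheta$ is a small constant. Subdivide the classes so that $B$ varies by at most $\vartheta$. If $m>C_\vartheta\Phi$, two letters fall in one class, with pairs $(B_1,q_1)$ and $(B_2,q_1)$. Their trajectories are within $C\vartheta\varepsilon T\le\nu$ of $x_{H,q_1}$, which settles (a).

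We also have $|(B_1-B_2)x_{B_1,q_1}|\le C\vartheta\varepsilon$. In (b), $\mathbb E|X-x_{B_1,q_1}|^2\le C\sigma^2T$ under the first law. By Girsanov's formula, the relative entropy of the first law with respect to the second is

$$\frac1{2\sigma^2}\,\mathbb E\int_0^T|(B_1-B_2)X|^2dt\le C\vartheta^2\left(\frac{\varepsilon^2T}{\sigma^2}+T^2\right)\le C\vartheta^2.$$

By Pinsker's inequality, every rule errs with probability at least $1/2-C\vartheta$ under one of the two laws. This exceeds $\rho$ for small $\vartheta$. □

## 5 Application to the Drawing Models

The experiments of (Del Vecchio *et al.*, 2003) use second order systems

$$\ddot y=F_1y+F_2\dot y+b+d(t),\qquad y\in\mathbb R^p, \tag{12}$$

with $p=2$. Their coupled model has arbitrary $F_1,F_2$, and their decoupled model has diagonal ones. These families are not open in $\mathbb R^{2p\times2p}$, so they need a separate argument.

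A letter is now a matrix $F=(F_1|F_2)$ with $\|F\|<1$ whose state matrix $A_F=\begin{pmatrix}0&I\\F_1&F_2\end{pmatrix}$ is Hurwitz. A stroke is a solution of (12) on $[0,1]$ with $|d|\le\varepsilon$ and $|v|\ge1$, where

$$v=\big(\dot y(0),\ F_1y(0)+F_2\dot y(0)+b\big).$$

Thus $T=1$ and $\delta=\kappa=0$.

**Proposition 5.1.** *For $0<\varepsilon\le1$, the largest decodable alphabet has size $\asymp\varepsilon^{-2p}$ in the coupled model and $\asymp\varepsilon^{-2}$ in the decoupled model. The constants depend only on $p$.*

*Proof.* Each letter has a pair $(\lambda,u)\in\mathbb C\times\mathbb C^p$ with $(\lambda^2I-\lambda F_2-F_1)u=0$ and $|\lambda|\le C$. Normalize $u$ so that a coordinate of largest modulus equals $1$. These pairs can be covered by $C_\theta\varepsilon^{-2p}$ cells of diameter $\theta\varepsilon$. In the decoupled model we may take $u=e_1$, and $C_\theta\varepsilon^{-2}$ cells suffice.

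Fix $(\lambda,u)$ in a cell and let $y(t)=\int_0^t\operatorname{Re}(ue^{\lambda\tau})\,d\tau$. For any letter assigned to that cell, the residual $r=\ddot y-F_1y-F_2\dot y$ satisfies

$$|\dot r|=\left|\operatorname{Re}\big[(\lambda^2I-\lambda F_2-F_1)ue^{\lambda t}\big]\right|\le C\theta\varepsilon.$$

Take $b=r(0)$ and $d=r-r(0)$. Since $|v|\ge|\operatorname{Re}u|\ge1$, the signal $y$ is a common stroke when $\theta$ is small. This proves both upper bounds.

For the coupled lower bound, fix small distinct numbers $\lambda_1^0,\dots,\lambda_p^0$ with negative real parts and positive imaginary parts. For $\zeta$ in a small ball about $0$ in $\mathbb C^p$, put

$$\lambda_i=\lambda_i^0+\zeta_i,\qquad u_i=e_i+\sum_{l\ne i}\zeta_le_l,\qquad w_i=(u_i,\lambda_iu_i).$$

The vectors $w_i,\bar w_i$ form a uniformly well conditioned basis of $\mathbb C^{2p}$. So there is a unique real $F$ with $Fw_i=\lambda_i^2u_i$ for all $i$, and $A_Fw_i=\lambda_iw_i$. At $\zeta=0$ we have $F_1=-\operatorname{diag}|\lambda_i^0|^2$ and $F_2=2\operatorname{diag}\operatorname{Re}\lambda_i^0$. Hence $F$ is a letter throughout a small enough ball.

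Suppose $\zeta$ and $\zeta'$ share a stroke. Write $A,A'$ for their state matrices and $v$ for the nominal velocity under $\zeta$. Lemma 4.4 gives $|(A-A')A^kv|\le C\varepsilon$ for $0\le k<2p$. Some $w_i$ has a coefficient of modulus at least $c$ in the expansion of the real vector $v$. The spectral projector onto $w_i$ is a polynomial in $A$ of degree less than $2p$ with bounded coefficients. Therefore

$$|(\lambda_iI-A')w_i|\le C\varepsilon.$$

Expand $w_i$ in the eigenbasis of $A'$. All eigenvalues other than $\lambda_i'$ are at distance at least $c$ from $\lambda_i$. Thus $w_i=aw_i'+O(\varepsilon)$ and $|a(\lambda_i-\lambda_i')|\le C\varepsilon$. The $i$th coordinate gives $a=1+O(\varepsilon)$. It follows that $|u_i-u_i'|+|\lambda_i-\lambda_i'|\le C\varepsilon$, and hence $|\zeta-\zeta'|\le C\varepsilon$.

A grid of mesh $2C\varepsilon$ in the ball is therefore decodable, and it has at least $c\varepsilon^{-2p}$ points. For the decoupled model, use the same argument with $u_i=e_i$ and $\lambda_i=\lambda_i^0+\zeta$ for a single $\zeta\in\mathbb C$. □

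For planar drawing, the eight parameter model thus has exponent $4$ and the four parameter model has exponent $2$. Adding decoupled coordinates never raises the exponent, because a stroke may move only one of them.

## 6 Conclusions

Under the hypotheses of Theorem 4.1, the number of movemes that can be recognized uniformly is given, up to constants, by (2). The obstruction comes from motions close to an invariant line or plane. A qualitative non-degeneracy assumption does not remove it, while a quantitative margin does so at the rate that (2) specifies. One family of lattice alphabets is optimal throughout the range considered.

The bounds concern the worst stroke, and we have not tracked how the constants depend on $n$. That dependence would matter for whole-body motion. For the second order models, the sharp dependence on duration and excitation also remains open.

## 7 Appendix

**Proof of Lemma 4.1**

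For each $A\in\Omega$ choose an invariant subspace of dimension $s$, with orthogonal projector $P_A$. Consider the pairs $(P,M)$ in which $P$ is an orthogonal projector of rank $s$ and $M=PMP$. They form a smooth manifold of dimension $s(n-s)+s^2=sn$. The pairs $(P_A,AP_A)$ lie in a compact part of it, which can be divided into $C\mu^{-sn}$ sets of diameter at most $c\mu$. If $A$ and $A_*$ give pairs in the same set and $P=P_{A_*}$, then for small $c$

$$\|(A-A_*)P\|\le\|AP_A-A_*P\|+\|A\|\,\|P-P_A\|\le\mu/2.\qquad\square$$

**Proof of Lemma 4.2**

Let $\Xi$ have as rows unit left eigenvectors $\xi_1,\dots,\xi_n$ of $A$. Then $\Xi K(A,v)$ is the product of $\operatorname{diag}(\xi_iv)$ and the Vandermonde matrix of the eigenvalues. The eigenvalues are bounded and uniformly separated, so

$$\sigma_{\min}K(A,v)\ge c\min_i|\xi_iv|.$$

The real or the imaginary part of $\xi_i$ has norm at least $1/\sqrt2$. Hence $\{z\in\mathbb R^n:|\xi_iz|\le ar\}$ lies in a slab of width $2\sqrt2\,ar$. For a small $a=a(n)$, comparison of volumes shows that these $n$ slabs cannot cover the ball of radius $r$ about $u$.

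Take $r=C_0\kappa/2\le1/2$, a point $z$ of the ball outside the slabs, and $v=z/|z|$. Then $|v-u|\le2r$ and $|\xi_iv|\ge ar/2$ for all $i$. The margin is at least $caC_0\kappa/4$, which is at least $3\kappa$ for large $C_0$. □

**Proof of Lemma 4.3**

Let $h_{ik}=\langle Hq_k,q_i\rangle$. The number $\langle H^jq_1,q_k\rangle$ is a sum of products of these entries along index paths of length $j$ from $1$ to $k$. In a nonzero product each step raises the index by at most one. So the sum vanishes for $j<k-1$, and every nonzero product contains $\beta_1,\dots,\beta_{k-1}$. Thus $|\langle H^jq_1,q_k\rangle|\le g_kC^j$. Substituting in

$$x_{H,q_1}(t)=\sum_{j\ge0}\frac{t^{j+1}}{(j+1)!}H^jq_1$$

proves (a).

Multiplying $\beta_kq_{k+1}=Hq_k-\sum_{i\le k}h_{ik}q_i$ by $g_k$ gives

$$g_{k+1}q_{k+1}=H(g_kq_k)-\sum_{i\le k}h_{ik}\,\beta_i\cdots\beta_{k-1}\,(g_iq_i).$$

Part (b) follows by induction. □

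**Proof of Lemma 4.4**

Let $z=x_{A,v}-x_{B,w}$, and let $\chi_A,\chi_B$ be the characteristic polynomials. Each coordinate of $z$ is annihilated by $\partial\,\chi_A(\partial)\chi_B(\partial)$. Since $T\le1$, each coordinate of $\tau\mapsto z(T\tau)$ solves a monic linear equation of order $2n+1$ with bounded constant coefficients.

The supremum norm on $[0,1]$ of a solution is a continuous function of the coefficients and the initial data. It is positive on the compact set of bounded coefficients and unit initial data, so it is at least $c$ there. It follows that

$$T^{k+1}|z^{(k+1)}(0)|\le C\varepsilon T,\qquad 0\le k\le n.$$

Put $z_k=z^{(k+1)}(0)=A^kv-B^kw$, so that $|z_k|\le C\varepsilon T^{-k}$. The claim follows from the identity $(A-B)A^{k-1}v=z_k-Bz_{k-1}$. □

**Proof of Lemma 4.5**

By Dirichlet's theorem there are a prime $\ell\equiv1\pmod{2n}$ and a prime $r$ that is a primitive root modulo $\ell$. The subfield $\mathbb L$ of degree $n$ of the $\ell$th cyclotomic field is totally real and cyclic, and $r$ is inert in it. Let $\mathcal O$ be its ring of integers and $\phi$ a generator of its Galois group.

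Put $D(a)=\operatorname{diag}(a,\phi a,\dots,\phi^{n-1}a)$. Let $S$ have entries $S_{i,i+1}=1$ and $S_{n,1}=r$, with zeros elsewhere. Then $S^n=rI$ and $SD(a)S^{-1}=D(\phi a)$. Define

$$\Lambda=\Big\{\sum_{i=0}^{n-1}D(a_i)S^i:\ a_i\in\mathcal O\Big\}.$$

The set $D(\mathcal O)$ is a full lattice in the diagonal matrices, and the $n$ summands occupy disjoint sets of entries. So $\Lambda$ is a lattice of rank $n^2$.

Applying $\phi$ to the entries of $X\in\Lambda$ gives $SXS^{-1}$. Thus $\det X$ is an algebraic integer fixed by $\phi$, and it lies in $\mathbb Z$.

Let $X\ne0$. If $a_0\in r\mathcal O$, then $X=X'S$, where $X'\in\Lambda$ has coefficients $(a_1,\dots,a_{n-1},a_0/r)$. This reduction can be repeated only finitely often, and $S$ is invertible. To show $\det X\neq0$ we may therefore assume $a_0\notin r\mathcal O$. Over the field $\mathcal O/r\mathcal O$, the matrix $X$ is then upper triangular with nonzero diagonal entries. Hence $\det X\ne0$. □
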